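# Nearest Neighbor Search with Asymmetric Quantization and No Shared Randomness: The Exact Capacity at Small Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A repository of $N$ unit vectors in $\mathbb R^d$ is compressed to $B_1$ nats per vector, and a query is compressed separately to $B_2$ nats. We ask how large $N$ can be if the nearest neighbor must be found with vanishing error and the two sides share no randomness. Suppose the database is uniformly random, and an adversary who knows the scheme chooses the query at similarity at least $\Delta$ from one stored vector. We prove that the optimum over all schemes is

$$\ln N=(1+o(1))\,\tfrac12 d\Delta^2\,(1-e^{-2B_1/d})(1-e^{-2B_2/d}),$$

provided that $\Delta\to0$, $B_1,B_2\gg\ln d$, and the right side diverges. If both budgets are also $o(d)$, the threshold becomes $B_1B_2\sim d\ln N/(2\Delta^2)$. When $\ln N=o(d\Delta^2)$, this threshold also governs arbitrary databases with margin $\Delta$, including binary ones. For fixed $\Delta\in(0,1)$ and budgets $o(d)$, we determine the capacity for random databases within a factor of four.

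## 1 Introduction

Quantized random projections turn long vectors into short codes from which cosine similarities can be estimated [5]. Li and Li [10] analyzed such codes when the two vectors are stored at different precisions. They considered two situations.

- **Scenario 1.** The repository is quantized and the query is exact.
- **Scenario 2.** Both are quantized, at separate nodes, with different numbers of bits.

They computed the biases and variances of Lloyd–Max estimators and related the debiased variance to ordering errors in similarity search. The underlying question is how many neighbors two given bit budgets can tell apart.

Scenario 2 is motivated by nodes that cannot coordinate their encodings. Yet its analysis needs both nodes to hold the same random matrix, independent of the data. This fails if the nodes draw their own matrices. It also fails if a common matrix is published and the query depends on it, as in the adversarial sketching model [11]. In this paper we study the search problem without that assumption, optimizing over all encoders and decoders.

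Several neighboring problems are well understood. With shared randomness, sharp mean squared errors for quantized inner products appear in [15, 3]. Space bounds for search with exact queries appear in [7]. Identification with memoryless query noise is studied in [18], and with both sides compressed in [19].

Without shared randomness, testing equality of $n$-bit strings requires message lengths whose product has order $n$ [1, 13, 2]. The closest argument to ours is that of Bottesch, Gavinsky and Klauck [4], who condition on repeated samples of one party's message. Those results determine the product only up to a constant factor. We know of no earlier sharp constant for search in this model.

**Our contributions.**

- In Section 3, we find the exact search capacity as $\Delta\to0$, for budgets from just above $\ln d$ to infinity, whenever that capacity diverges. This covers both scenarios. For budgets $o(d)$, we also get sharp constants for worst-case databases and for Gap-Hamming testing with a small false-alarm probability.
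- In Section 4, we bound the capacity within a factor of four at every fixed similarity, for budgets $o(d)$.
- In Section 5, we prove the general converse behind these results. It constructs, for any pair of encoders, near neighbors whose codes share very little information.

## 2 Preliminaries

**Notation.** Information is measured in nats. All limits are as $d\to\infty$, and $N,\Delta,B_1,B_2$ may depend on $d$. The uniform probability measure on $\mathbb S^{d-1}$ is $\sigma$. Put

$$\alpha_i=1-e^{-2B_i/d},\qquad L=\tfrac12\,\alpha_1\alpha_2\,d\Delta^2. \tag{1}$$

At $b_i$ bits per coordinate, $\alpha_i=1-4^{-b_i}$. We allow $B_i=\infty$, meaning exact transmission.

**Schemes.** The repository maps $(u_1,\dots,u_N)$ and a random seed to one of at most $e^{NB_1}$ strings. It may encode the vectors jointly. The query node maps $v$ and its own seed to one of at most $e^{B_2}$ strings. The seeds are independent of each other and of the data.

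The decoder receives both strings and both seeds, and outputs an index. Thus a node's private projection matrix is given to the decoder for free. A fixed public matrix is simply part of the scheme. All spaces are standard Borel and all maps are measurable.

**Definition 1.** *A* **query rule** *at similarity $\Delta$ is a Markov kernel that draws, from a unit vector $u$, a unit vector $v$ with $\langle u,v\rangle\ge\Delta$.*

*In* **planted search**, *$u_1,\dots,u_N$ are independent and uniform, $T$ is an independent uniform index, and a query rule draws $v$ from $u_T$. The error is the supremum over query rules of the probability that the output differs from $T$.*

*In* **worst-case search**, *the unit vectors are arbitrary, subject to $\langle u_T,v\rangle\ge\langle u_j,v\rangle+\Delta$ for all $j\ne T$. The error is the supremum of the failure probability over such inputs.*

*A sequence of schemes is* **reliable** *if its error tends to zero.*

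**Search with a shared matrix.** For comparison, suppose both sides store signs of the same Gaussian projections, drawn independently of the data. Two signs agree with probability $1-\arccos(\rho)/\pi$ at similarity $\rho$ [5]. This function has slope at least $1/\pi$. Hoeffding's inequality therefore gives reliable search when $N\to\infty$ and $\ln N\le c\Delta^2\min(B_1,B_2)$, for an absolute constant $c>0$.

## 3 Small Similarity: The Exact Capacity

Throughout this section we assume

$$\Delta\to0,\qquad L\to\infty,\qquad \min(B_1,B_2)/\ln d\to\infty. \tag{2}$$

**Theorem 1.** *(Search capacity) Assume (2).*

*(a) Every reliable sequence of schemes for planted search satisfies $\ln N\le(1+o(1))L$.*

*(b) If $\ln N\le(1-\varepsilon)L$ for a fixed $\varepsilon>0$, some sequence of schemes is reliable for both planted and worst-case search. These schemes encode each vector separately, give no seeds to the decoder, and rank candidates by inner products of codewords.*

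**Remark.** *Each encoder in (b) depends only on $d$, $N$ and its own budget. A node loses nothing, to first order, by not knowing its partner's precision. Joint encoding of the database and nonlinear decoding bring no first-order gain either.*

**Remark.** *Theorem 4 of [10] shows that Lloyd–Max quantization shrinks small similarities by the factor $(1-D_{b_1})(1-D_{b_2})$, where $D_b$ is the distortion. The factor $\alpha_1\alpha_2$ is the same product with Shannon's distortion $4^{-b}$ in place of $D_b$. By Theorem 1, it limits every scheme in our model.*

### 3.1 Arbitrary databases and binary data

**Theorem 2.** *(Worst-case search) Assume (2) and $\ln N=o(d\Delta^2)$. Reliable worst-case search requires $\ln N\le(1+o(1))L$. If $B_1,B_2=o(d)$, this holds even when all vectors lie in $\{\pm d^{-1/2}\}^d$.*

When $B_1,B_2=o(d)$, we have $L\sim2\Delta^2B_1B_2/d=o(d\Delta^2)$. Theorems 1(b) and 2 then place the threshold at

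$$B_1B_2=(1+o(1))\,\frac{d\ln N}{2\Delta^2}. \tag{3}$$

In this regime, a shared random matrix increases the attainable $\ln N$ by a factor of order at least $d/\max(B_1,B_2)$.

The same constant governs a single comparison.

**Corollary 1.** *(Gap-Hamming) Assume (2) and $B_1,B_2=o(d)$. Two parties with independent seeds encode $u,v\in\{\pm d^{-1/2}\}^d$ in $B_1$ and $B_2$ nats. A referee must accept with probability $1-o(1)$, uniformly over pairs with $\langle u,v\rangle\ge\Delta$. It must accept with probability at most $\delta$ whenever $\langle u,v\rangle\le0$.*

*Then $\ln(1/\delta)\le(1+o(1))L$. Conversely, $\ln(1/\delta)=(1-\varepsilon)L$ is attainable for every fixed $\varepsilon\in(0,1)$.*

## 4 Fixed Similarity: When a Public Projection Helps

The scheme of Theorem 1 quantizes all $d$ directions, even when it has far less than one bit for each. At small similarity, a public projection is dangerous because the query can place its whole correlation in the discarded directions. At high similarity there is less room to do so.

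**Theorem 3.** *Fix $\Delta\in(0,1)$. Suppose $\ln d\ll B_1,B_2\ll d$ and $B_1B_2/d\to\infty$. Define*

$$f_-(\Delta)=\begin{cases}\Delta^2,&\Delta^2\le\frac12,\\[4pt] \dfrac1{4(1-\Delta^2)},&\Delta^2>\frac12,\end{cases}\qquad f_+(\Delta)=\frac{\Delta^2}{1-\Delta^2}.$$

*Reliable planted search requires $\ln N\le(1+o(1))f_+(\Delta)\,2B_1B_2/d$. It is possible whenever $\ln N\le(1-\varepsilon)f_-(\Delta)\,2B_1B_2/d$ for a fixed $\varepsilon>0$.*

**Remark.** *The ratio $f_+/f_-$ is below $1.1$ for $\Delta\le0.3$, at most $2$ for $\Delta\le1/\sqrt2$, and below $4$ everywhere. Above $1/\sqrt2$, our scheme first projects onto about $2(1-\Delta^2)d$ fixed coordinates.*

## 5 Hiding a Neighbor from the Decoder

We attach a hidden direction $\omega$ to the stored vector and partition the sphere of hidden directions. If the query's code is very informative about the stored code, we use it to refine the partition. The stored code carries limited information, so such refinement cannot remain profitable forever. This part follows the idea of [4].

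To obtain a sharp constant, we make the query uniform within each large cell, in the spirit of posterior matching [16]. Isoperimetry determines how much similarity survives this step, and we tune the query noise to the size of the cell.

For $0<r\le1$, define a randomized map $\mathcal N_r$ on the sphere by

$$U=\chi\omega,\qquad X=rU+\sqrt{1-r^2}\,Z,\qquad \mathcal N_r(\omega)=X/\|X\|.$$

Here $Z\sim N(0,I_d)$, and $\chi$ is an independent copy of $\|Z\|$. Each application uses fresh randomness. If $\omega$ is uniform, then $U$ and $X$ are standard Gaussian and $\mathcal N_r(\omega)$ is uniform.

For a set $S$ of positive measure, put

$$R(S)=\sigma(S)^{1/(d-1)}.$$

We need three lemmas. The first two are proved in Appendix C.

**Lemma 1.** *(Noise)*

*(i) Let $\omega$ be uniform and $u=\mathcal N_r(\omega)$. Let $M$ be generated from $u$, with $I(u;M)\le B$, and put $\alpha=1-e^{-2B/d}$. Then*

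$$I(\omega;M)\le r^2\min\Big\{B,\ \frac{\alpha d}{2(1-r^2)}\Big\}.$$

*(ii) Uniformly over $r,s\in(0,1]$ and unit vectors $\omega,\omega'$,*

$$\langle\mathcal N_r(\omega),\mathcal N_s(\omega')\rangle=rs\langle\omega,\omega'\rangle+O_P(d^{-1/2}).$$

**Lemma 2.** *(Coupling) For all large $d$ and every $S$ with $\sigma(S)>0$, there is a coupling of $\omega\sim\sigma(\cdot\mid S)$ and $\omega'\sim\sigma$ such that*

$$\Pr\big(\langle\omega,\omega'\rangle\ge R(S)-2d^{-1/4}\big)\ge1-1/d.$$

**Lemma 3.** *(Functional representation [9]) For every $\eta>0$ there is a constant $C_\eta$ with the following property. Any pair $(\omega,M)$ with finite mutual information can be realized as $M=F(\omega,\Xi)$, where $\Xi$ is independent of $\omega$ and*

$$H(M\mid\Xi)\le(1+\eta)I(\omega;M)+C_\eta.$$

Lemma 3 follows from Theorem 1 of Li and El Gamal [9], which gives $H(M\mid\Xi)\le I+\log_2(I+1)+4$ in bits, with $I=I(\omega;M)$.

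Now let two independent channels produce $M_1$ from $u$ and $M_2$ from $v$. Write $P_1,P_2$ for their output laws on uniform inputs.

**Theorem 4.** *(Hidden neighbors) Fix $\eta,\tau>0$ with $\tau^2+\eta<1$. Suppose that $\Delta\sqrt d\to\infty$, $0<r\le1$, and*

$$s_0:=\frac{(1+\eta)\Delta}{r\tau}\le1.$$

*Let $0<K_1,K_2<\infty$ be such that, for uniform $\omega$,*

- *$I(\omega;M_1)\le r^2K_1$ when $u=\mathcal N_r(\omega)$;*
- *$I(\omega;M_2)\le s^2K_2$ when $v=\mathcal N_s(\omega)$, for every $0<s\le s_0$.*

*Let $\varphi(M_1,M_2)\in[0,1]$ have expectation $1-o(1)$ for uniform $u$, uniformly over query rules at similarity $\Delta$. Put $\beta=\mathbb E_{P_1\otimes P_2}\varphi$. Then*

$$(1-o(1))\ln\frac1\beta\le\frac{(1+\eta)^3}{1-\tau^2-\eta}\cdot\frac{2K_1K_2\Delta^2}{d-1}+C\Big(1+\frac{r^2K_1}{d}\Big), \tag{4}$$

*where $C$ depends only on $\eta$ and $\tau$.*

*Proof.* Let $\omega$ be uniform, let $u=\mathcal N_r(\omega)$, and generate $M_1$ from $u$.

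**Step 1: a nearly extremal partition.** Put $\lambda=r^2K_1/(1-\tau^2-\eta)$. For a countable measurable partition of the sphere, up to null sets, let $W$ be the cell containing $\omega$. Define

$$\Phi=I(M_1;W)+\lambda\,\mathbb E R(W)^2.$$

The first term is at most $r^2K_1$, so $\Phi$ is bounded. The trivial partition has $\Phi=\lambda$. Fix a partition with

$$\Phi\ge\max\{\lambda,\ \sup\Phi-1\}.$$

For this partition, $\mathbb E R(W)^2\ge1-r^2K_1/\lambda=\tau^2+\eta$. Call a cell *large* if $R(S)\ge\tau$. Since $R\le1$, the large cells have total measure $p\ge\eta$.

**Step 2: the query.** On each large cell $S$, draw $\omega'$ from $\omega$ by the coupling of Lemma 2. Set

$$s_S=\frac{(1+\eta)\Delta}{rR(S)}\le s_0,\qquad v=\mathcal N_{s_S}(\omega'),$$

and generate $M_2$ from $v$. Given $W=S$, the direction $\omega'$ is uniform. Hence $M_2$ has law $P_2$ on every large cell, and data processing gives

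$$I(\omega;M_2\mid W=S)\le s_S^2K_2. \tag{5}$$

Also, $M_1$ and $M_2$ are conditionally independent given $\omega$.

Let $Q$ denote probability conditioned on the cell being large. By Lemmas 1(ii) and 2, with $Q$-probability $1-o(1)$,

$$\langle u,v\rangle\ge(1+\eta)\Delta\Big(1-\frac{2d^{-1/4}}\tau\Big)-o(\Delta)\ge\Delta. \tag{6}$$

Define $\tilde v=v$ if the cell is large and $\langle u,v\rangle\ge\Delta$, and $\tilde v=u$ otherwise. The vector $u$ is uniform, and the conditional law of $\tilde v$ given $u$ is a query rule. Under this rule, $1-\varphi$ has expectation $o(1)$. Since $p\ge\eta$, (6) yields

$$\mathbb E_Q\,\varphi(M_1,M_2)=1-o(1). \tag{7}$$

**Step 3: refining the partition.** Fix a large cell $S$, and condition on $W=S$ until the end of (8). Apply Lemma 3 to write $M_2=F(\omega,\Xi)$. Generate $M_1$ from $\omega$, independently of $\Xi$. This preserves the joint law of $(M_1,\omega,M_2)$.

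For almost every $z$, the variable $F(\omega,z)$ has finite entropy. Its level sets therefore split $S$ into countably many cells. Because $\Xi$ is independent of $M_1$, the average information gained by this split is

$$I(M_1;M_2\mid\Xi)=I(M_1;M_2,\Xi)\ge I(M_1;M_2).$$

A subcell $S'$ of relative measure $q$ satisfies

$$R(S')^2=R(S)^2q^{2/(d-1)}\ge R(S)^2\Big(1-\frac{2\ln(1/q)}{d-1}\Big).$$

By (5) and Lemma 3, the average loss in $\lambda R^2$ is therefore at most

$$\frac{2\lambda R(S)^2}{d-1}H(M_2\mid\Xi)\le\Gamma:=\frac{2\lambda}{d-1}\Big(\frac{(1+\eta)^3\Delta^2K_2}{r^2}+C_\eta\Big). \tag{8}$$

The size of the cell has canceled, because $R(S)s_S$ does not depend on $S$.

In each large cell, choose a value of $z$ whose net gain is at least the average. Perform all these splits together. By the chain rule, $\Phi$ changes by at least

$$\sum_{S\text{ large}}\sigma(S)\big[I(M_1;M_2\mid W=S)-\Gamma\big].$$

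Our partition was within $1$ of the supremum, so this sum is at most $1$. Thus

$$I_Q(M_1;M_2\mid W)\le\Gamma+1/\eta. \tag{9}$$

**Step 4: comparison with independent inputs.** Under $Q$, the message $M_2$ has law $P_2$ and is independent of $W$. Hence

$$I_Q(M_1;M_2)\le I_Q(M_1,W;M_2)=I_Q(M_1;M_2\mid W).$$

The $Q$-law of $M_1$ has density at most $1/\eta$ with respect to $P_1$. Together with (9), this gives

$$D(Q_{M_1M_2}\,\|\,P_1\otimes P_2)=I_Q(M_1;M_2)+D(Q_{M_1}\|P_1)\le\Gamma+\frac1\eta+\ln\frac1\eta.$$

Data processing through the test $\varphi$ bounds the left side below by $(\mathbb E_Q\varphi)\ln(1/\beta)-\ln2$. Now (7) and (8) give (4). $\square$

## 6 Conclusion

Without shared randomness, and under (2), the capacity of planted search is $\frac12\alpha_1\alpha_2d\Delta^2$. At budgets $o(d)$ this becomes the product law (3), which also holds for worst-case and binary data in the range of Theorem 2.

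The exact constant at fixed similarity remains open between $f_-$ and $f_+$. Our converses concern error tending to zero, rather than a fixed error level. The matching encoders use exponentially large codebooks, and we make no claim about their computational efficiency.

# Supplemental Materials

## A Proofs of Section 3: Small Similarity

We use the standard bound $\mathbb Ee^{t\langle\xi,w\rangle}\le e^{t^2\|w\|^2/(2m)}$ for $\xi$ uniform on the unit sphere of $\mathbb R^m$.

### A.1 Proof of Theorem 1(a)

Put $u=u_T$. Let $M_1$ consist of the repository's seed, its string, and the index $T$. Let $M_2$ consist of the query node's seed and string. These are independent channels from $u$ and $v$, with the other database vectors acting as private randomness of the first channel.

Since the database vectors are independent,

$$I(u;M_1)=\frac1N\sum_{j=1}^NI(u_j;\text{string}\mid\text{seed})\le\frac1NI(u_1,\dots,u_N;\text{string}\mid\text{seed})\le B_1.$$

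Likewise, $I(v;M_2)\le B_2$.

Let $\varphi$ indicate that the decoder's output equals $T$. Reliability gives $\mathbb E\varphi\to1$ uniformly over query rules. Under $P_1\otimes P_2$, the index $T$ is independent of everything the decoder sees, so $\beta=1/N$.

Fix a small $\eta$, and apply Theorem 4 with $r=\sqrt\Delta$ and $\tau=\eta$. Then $s_0\to0$, and $\Delta\sqrt d\to\infty$ because $L\to\infty$. By Lemma 1(i), we may take

$$K_1=\frac{\alpha_1d}{2(1-r^2)},\qquad K_2=\frac{\alpha_2d}{2(1-s_0^2)}.$$

Inequality (4) gives

$$\limsup\frac{\ln N}{L}\le\frac{(1+\eta)^3}{1-\eta^2-\eta}.$$

Let $\eta\downarrow0$. $\square$

### A.2 Proof of Theorem 1(b)

For a unit vector $u$ and a gain $\gamma$, define the ideal codeword

$$c^*=\gamma u+\sqrt{1-\gamma^2}\,\xi,$$

where $\xi$ is uniform on the unit sphere of $u^\perp$. We approximate it by a finite code, using a sampling argument in the style of Newman [12].

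**Lemma A1.** *Let $d$ be large, $0<\zeta\le1/d$ and $\zeta\le\gamma<1$. There is a set of at most $(d/\zeta)^5(1-\gamma^2)^{-d/2}$ unit vectors, and a randomized rule selecting one of them, $c$, from $u$, such that*

$$\Pr(\langle c,w\rangle\ge t)\le\Pr(\langle c^*,w\rangle\ge t-\zeta)+\zeta$$

*for all unit vectors $u,w$ and all real $t$.*

*Proof.* Take a $\zeta/2$-net of the sphere with at most $(6/\zeta)^d$ points. Put $\theta=\arccos\gamma$. Around each net point, consider the band of points at angle in $[\theta,\theta+\zeta/2]$. This interval lies in $[\theta,\pi-\theta]$, so the band has measure

$$q\ge\frac{\zeta}{2\pi}(1-\gamma^2)^{d/2}.$$

Let $n=\lceil(d/\zeta)^3\rceil$. Draw an infinite sequence of independent uniform points, and keep the first $\lceil2n/q\rceil$ as the code. Its size is within the stated bound. By Chernoff's inequality, a given band contains fewer than $n$ codewords with probability at most $e^{-n/4}$.

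The first $n$ points of the sequence that fall in a band are independent and uniform in it. By the Vapnik–Chervonenkis inequality [6], their empirical measure is within $\zeta$ of the uniform measure on the band on every half-space, except with probability $8(n+1)^{d+1}e^{-n\zeta^2/32}$. Since $n\zeta^2\ge d^3/\zeta$, a union bound gives a code that is good for every net point.

To encode $u$, round it to a net point $u_0$ and choose uniformly among that band's first $n$ codewords. A uniform point of the band is within $\zeta/2$ of an ideal codeword for $u_0$, obtained by moving along its meridian. The planar rotation taking $u_0$ to $u$ moves each point by at most $\zeta/2$. The claim follows. $\square$

**Lemma A2.** *Suppose $0<\Delta\le1$, $L\to\infty$, $\ln(dN)=o(\min(B_1,B_2))$, and $\ln N\le(1-\varepsilon)L$ for a fixed $\varepsilon>0$. Then the conclusion of Theorem 1(b) holds.*

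*Proof.* Apply Lemma A1 independently to every vector, with

$$\zeta=\frac1{dN},\qquad \gamma_i^2=1-\exp\Big(-\frac2d\big(B_i-5\ln(d/\zeta)\big)\Big).$$

If $B_i=\infty$, send the vector itself and put $\gamma_i=1$. The budgets are respected. Concavity of $1-e^{-x}$ gives $\gamma_i^2\sim\alpha_i$. So $g=\gamma_1\gamma_2\Delta$ satisfies $(d-1)g^2/2\sim L$. In particular, $\zeta=o(g)$ and $\gamma_i\ge\zeta$.

For fixed $u,v$ with similarity $\rho$, the ideal codewords satisfy

$$\langle c_1^*,c_2^*\rangle-\gamma_1\gamma_2\rho=\gamma_1\sqrt{1-\gamma_2^2}\,\langle u,\xi_2\rangle+\sqrt{1-\gamma_1^2}\,\langle\xi_1,c_2^*\rangle.$$

Integrating first over $\xi_1$ and then over $\xi_2$ bounds the moment generating function of this difference by $e^{t^2/(2(d-1))}$.

Now replace the ideal codewords by actual ones, one at a time, using Lemma A1. For $t>0$ and either sign,

$$\Pr\big(\pm(\langle c_1,c_2\rangle-\gamma_1\gamma_2\rho)\ge t+2\zeta\big)\le e^{-(d-1)t^2/2}+2\zeta. \tag{10}$$

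If instead $u$ is uniform and independent of $v$, then $c_1^*$ is uniform and independent of $c_2^*$. In that case (10) holds with $0$ in place of $\rho$.

Fix $\eta\in(0,1/2)$ with $(1-2\eta)^2>1-\varepsilon$, and write $\rho_T=\langle u_T,v\rangle$. By (10), the target's score exceeds $\gamma_1\gamma_2\rho_T-\eta g-2\zeta$ with probability $1-o(1)$.

In either search problem, any given other score exceeds $\gamma_1\gamma_2\rho_T-2\eta g+2\zeta$ with probability at most

$$e^{-(1-2\eta)^2(1-o(1))L}+\frac2{dN}=o(1/N). \tag{11}$$

Since $4\zeta<\eta g$ for large $d$, a union bound shows that the target has the highest score with probability $1-o(1)$. $\square$

Under (2), $L\le\Delta^2\min(B_1,B_2)=o(\min(B_1,B_2))$. Thus Lemma A2 applies and proves Theorem 1(b). $\square$

### A.3 Proof of Theorem 2

Take a planted instance at similarity $(1+\eta)\Delta$. The non-target vectors are independent of $v$. The probability that any of them has similarity above $\eta\Delta$ is at most

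$$Ne^{-d\eta^2\Delta^2/2}=o(1).$$

A reliable worst-case scheme is therefore reliable for this planted problem. Apply Theorem 1(a) and let $\eta\downarrow0$.

For binary data, the same reduction uses uniform vectors on the cube and Hoeffding's inequality. It remains to transfer Theorem 4 to the cube, with $r=\sqrt\Delta$ and $\tau=\eta$.

Keep $\omega$ on the sphere and put $U=\chi\omega$. Let $m_r(t)$ be $rt$ clipped to $[-1,1]$. Redefine $\mathcal N_r(\omega)=X/\sqrt d$, where, given $U$, the $X_i$ are independent signs with means $m_r(U_i)$. Uniform $\omega$ then gives a uniform point of the cube. The proof of Theorem 4 uses only this fact, the information bounds, and (6).

**Information bounds.** A sign with mean $x$ has divergence

$$\psi(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$$

from a fair sign. If an observation of $X_i$ changes its mean to $x$, then $U_i$ acquires density $1+xm_r$ relative to the Gaussian. By symmetry, the divergence of that law is

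$$\mathbb E\psi(xm_r(U_i))\le\mathbb E[m_r(U_i)^2]\,\psi(x)\le r^2\psi(x).$$

For any message $M$ generated from $X$, independence of the coordinates now gives

$$I(U;M)=\sum_iI(U_i;M,U_{<i})\le r^2\sum_iI(X_i;M,U_{<i})\le r^2\sum_iI(X_i;M,X_{<i})=r^2I(X;M).$$

We may therefore take $K_i=B_i$.

**Similarity.** Under $Q$, both $U$ and its query-side counterpart $U'$ have density at most $1/\eta$ relative to the standard Gaussian. Since $r,s_0\to0$, clipping changes $rU$ by $o_P(r\sqrt d)$ and $s_SU'$ by $o_P(s_S\sqrt d)$ in norm. Drawing the signs changes the inner product by $O_P(d^{-1/2})$. Thus

$$\langle u,v\rangle=rs_S\big(\langle\omega,\omega'\rangle+o_P(1)\big)+O_P(d^{-1/2}),$$

which gives (6).

So (4) holds on the cube. Letting $\eta\downarrow0$, we obtain

$$\ln(1/\beta)\le(1+o(1))\,2\Delta^2B_1B_2/d=(1+o(1))L. \tag{12}$$

As in Section A.1, $\beta=1/N$. $\square$

### A.4 Proof of Corollary 1

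Fix $\eta>0$. Reserve $k=\lceil\eta\Delta d\rceil=o(d)$ coordinates, on which $u$ is positive and $v$ is negative. For large $d$, cosine similarity at least $(1+2\eta)\Delta$ on the remaining coordinates implies $\langle u,v\rangle\ge\Delta$.

If the remaining coordinates are independent and uniform, Hoeffding's inequality bounds the acceptance probability by

$$\beta\le\delta+e^{-\eta^2\Delta^2d/2}.$$

On the other hand, (12) in dimension $d-k$ gives $\beta\ge e^{-(1+2\eta)^2(1+o(1))L}$. Since $L=o(d\Delta^2)$, it follows that $\delta\ge\beta/2$ for large $d$. Letting $\eta\downarrow0$ proves the converse.

For achievability, use the codes of Lemma A2 with $N=\lceil1/\delta\rceil$ and with $\varepsilon/2$ in place of $\varepsilon$. Accept when the score exceeds $(1-\eta)g-2\zeta$. Inequalities (10) and (11) give the two error bounds. $\square$

## B Proofs of Section 4: Fixed Similarity

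### B.1 Proof of Theorem 3

**Converse.** Use the channels and test of Section A.1. Fix $\eta$ small enough that $(1+\eta)^2\Delta^2+\eta<1$. Apply Theorem 4 with

$$r=1,\qquad\tau=(1+\eta)\Delta,\qquad s_0=1,\qquad K_i=B_i,$$

as Lemma 1(i) permits. The additive term in (4) is bounded because $B_1=o(d)$. Letting $\eta\downarrow0$ gives $f_+$.

**Achievability.** The proposed values of $\ln N$ are $O(B_1B_2/d)=o(\min(B_1,B_2))$. For $\Delta^2\le1/2$, Lemma A2 gives the result directly.

For $\Delta^2>1/2$, let $\Pi$ project onto the first $k=\lfloor2(1-\Delta^2)d\rfloor$ coordinates. Replace every vector by its normalized projection, using a fixed unit vector if the projection is zero. The database remains independent and uniform, now on $\mathbb S^{k-1}$.

Put $x=\|\Pi u_T\|^2$, which tends to $2(1-\Delta^2)$ in probability. Let $\rho'$ be the similarity of the target and the query after projection. By Cauchy–Schwarz,

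$$\Delta\le\rho'\sqrt x\,\|\Pi v\|+\sqrt{1-x}\,\|v-\Pi v\|\le\sqrt{x\max(\rho',0)^2+1-x}.$$

Hence $\rho'\ge1/\sqrt2-o_P(1)$, uniformly over query rules.

Apply Lemma A2 in dimension $k$ at similarity $(1-\eta)/\sqrt2$. The corresponding value of $L$ is asymptotic to

$$(1-\eta)^2\,\frac{B_1B_2}{k}\sim(1-\eta)^2f_-(\Delta)\,\frac{2B_1B_2}{d}.$$

Taking $\eta$ small in terms of $\varepsilon$ completes the proof. $\square$

## C Proofs of Section 5: Noise and Coupling

### C.1 Proof of Lemma 1

(i) This is a standard use of the conditional entropy power inequality, as in [14]. Write $U=rX+\sqrt{1-r^2}\,Z'$, where $Z'$ is standard Gaussian and independent of $(X,M)$. Since $I(X;M)\le B$,

$$e^{2h(U\mid M)/d}\ge r^2e^{2h(X\mid M)/d}+2\pi e(1-r^2)\ge2\pi e(1-r^2\alpha).$$

Therefore

$$I(\omega;M)\le I(U;M)\le-\tfrac d2\ln(1-r^2\alpha).$$

For $B=\infty$, the same bound follows from $I(U;M)\le I(U;X)$.

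Convexity in $r^2$ bounds the right side by $r^2B$. The inequality $-\ln(1-x)\le x/(1-x)$ gives the other bound.

(ii) Let $X,X'$ be the two vectors before normalization. Their inner product is $rs\chi\chi'\langle\omega,\omega'\rangle$ plus three terms, each with second moment at most $d$.

By rotation invariance, the law of $\|X\|$ does not depend on $\omega$. So each of $\chi,\chi',\|X\|,\|X'\|$ is distributed as the norm of a standard Gaussian vector, and equals $\sqrt d\,(1+O_P(d^{-1/2}))$. Dividing by $\|X\|\|X'\|$ proves the claim. $\square$

### C.2 Proof of Lemma 2

We use two classical results.

- **Lévy's isoperimetric inequality [8].** If a closed set has at least the measure of a cap of angular radius $\theta$, its angular $t$-neighborhood has at least the measure of a cap of radius $\theta+t$.
- **Strassen's theorem [17].** Let $\mu,\nu$ be probability measures on a compact metric space, and let $E$ be a closed relation on that space. Write $E(A)$ for the set of points related to some point of $A$. If $\mu(A)\le\nu(E(A))+\varepsilon$ for every closed $A$, then some coupling of $\mu$ and $\nu$ gives $E$ probability at least $1-\varepsilon$.

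A cap of radius $\theta\le\pi/2$ has measure at most $\sin^{d-1}\theta$. Indeed, its convex hull lies in a ball of radius $\sin\theta$, and surface area is monotone under inclusion of convex bodies.

Put $\kappa=d^{-1/4}$, $\mu=\sigma(\cdot\mid S)$, and

$$E=\{(x,y):\langle x,y\rangle\ge R(S)-2\kappa\}.$$

We check Strassen's condition with $\nu=\sigma$ and $\varepsilon=1/d$. It is immediate when $\mu(A)\le1/d$. Otherwise,

$$\sigma(A)>\sigma(S)/d=\sin^{d-1}\theta,\qquad\text{where }\theta=\arcsin\big(R(S)\,d^{-1/(d-1)}\big).$$

For large $d$, we have $\sin\theta\ge R(S)-\kappa$.

By Lévy's inequality, the neighborhood of $A$ of angular radius $t=\pi/2-\theta+\kappa$ has at least the measure of a cap of radius $\pi/2+\kappa$. For large $d$, that measure is at least $1-\cos^{d-1}\kappa\ge1-1/d$.

Finally, $\cos t=\sin(\theta-\kappa)\ge R(S)-2\kappa$, so this neighborhood lies in $E(A)$. Hence $\sigma(E(A))+1/d\ge1\ge\mu(A)$, and Strassen's theorem gives the coupling. $\square$
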